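# A Near-Optimality Certificate for the Chemical Langevin Extended Kalman Filter with Linear Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Extended Kalman Filter (EKF) for a reaction network can take its process noise covariance from the Chemical Langevin Equation. We show that the accuracy of this filter can then be read from its own output. For networks with known rates and linear Gaussian measurements, we give a test, with tolerance $\epsilon$, on the reported mean and covariance. While the test is passed, the reported Gaussian is within $O(\epsilon)$ of the exact posterior of the jump process, in root-mean-square total variation. This holds for suitable priors, after a transient, over horizons exponentially long in $\epsilon^{-2}$. No stability, observability or sampling condition is assumed, and for mass-action kinetics the constants depend only on the stoichiometric coefficients. At system size $\Omega$, with estimated concentrations in a compact positive set, it suffices that the reported standard deviations lie between $\Omega^{1/3+\alpha}$ and $\Omega^{2/3-\alpha}$ for some $\alpha>0$. The exponent $2/3$ is sharp. For confined, detectable networks at large $\Omega$, a periodically reseeded filter stays within $O(1)$ molecules of the exact conditional mean, in mean square, for all time.

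## I. INTRODUCTION

Molecule counts in a Chemical Reaction Network (CRN) form a Markov jump process, and experiments record only a few noisy combinations of them. The optimal filter requires solving the Chemical Master Equation between samples, which is rarely feasible. A common substitute is an EKF whose process noise covariance is the diffusion matrix of the Chemical Langevin Equation (CLE) [2], evaluated at the current estimate. In statistics this is the restarted linear noise approximation [3]. Its user needs to know whether the estimate is nearly the best possible, and whether the reported uncertainty is correct.

Dash and Dey [1] raised the problem of justifying this covariance. They studied mean-square exponential boundedness for the discretized CLE, assuming a contractive drift and a small sampling interval. Contraction excludes switches and oscillators, and boundedness does not distinguish a good filter from a poor one.

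General EKF theory also mostly provides upper bounds on the error. Reif et al. [4] assume small noise, a small initial error and bounds on the computed covariance. The estimates in [5], [6] use contractivity conditions. Jang et al. [7] compute an error bound for a modified EKF under a kurtosis assumption on the true error.

The closest earlier work on optimality is by Picard [8], who proved efficiency of the EKF for diffusions with small noise under detectability-type conditions. Calvello et al. [9] compare ensemble filters with the true filter for nearly linear models on finite horizons. Del Moral and Gerber [10] obtain time-uniform total variation bounds for a linearized filter. They assume nearly affine dynamics, an injective measurement matrix and a bound on the observation sequence. For jump processes without measurements, Barbour, Luczak and Xia [11] prove discrete normal approximation near a stable equilibrium.

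This paper compares the EKF with the exact filter of the jump process. It has three main results.

1. Theorem 1 replaces assumptions on the dynamics by a test on the filter's output. For mass-action kinetics, its constants do not depend on the rate constants, the copy numbers, the sensors or the sampling times.
2. Under classical volume scaling, Corollary 1 and Theorem 2 identify $\Omega^{2/3}$ as the largest scale at which reported error bars can be trusted in general.
3. Under confinement and detectability, and with periodic reseeding, Theorem 3 proves exponential boundedness for all time. The limiting error exceeds the minimum mean-square error by an amount that does not grow with $\Omega$.

The test works because the CLE covariance is the Dirichlet form of the true process. The inequality $Q\succeq\gamma P$, which the filter can check, is therefore a spectral gap for the true conditional law. Divergences and Poincaré inequalities have been used to study forgetting in exact filters [12], [13]. We adapt that idea to compare a filter on a lattice with a Gaussian one.

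Section II describes the system and the filter. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

## II. SYSTEM DESCRIPTION AND DEFINITIONS

### A. Dynamics of the reaction network

There are $n$ species and $m$ reactions. The nonzero reaction vectors $v_j\in\mathbb Z^n$ are the columns of $V$. Put $S=V\mathbb R^m$ and $d=\dim S$. Conserved totals are known, so the count vector $X_t$ lies in a fixed coset $\mathbb L$ of $V\mathbb Z^m$.

The process jumps from $x$ to $x+v_j$ at rate $\lambda_j(x)\ge0$. We define $\lambda_j$ on all of $\mathbb L$, although only nonnegative states are visited. The macroscopic rate law $a_j$ is positive and $C^2$ on the open orthant. For mass-action kinetics with reactant coefficients $r_{ij}$,

$$\lambda_j(x)=\kappa_j\prod_i\prod_{l=0}^{r_{ij}-1}(x_i-l)_+,\qquad a_j(x)=\kappa_j\prod_i x_i^{r_{ij}} .$$

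Measurements are taken at deterministic times $0<t_1<t_2<\cdots$ with no accumulation point:

$$y_k=H_kX_{t_k}+n_k,\qquad n_k\sim\mathcal N(0,R_k).\tag{1}$$

Let $\mathcal Y_t$ be the completed $\sigma$-field generated by the measurements up to time $t$. The exact filter is $\pi_t(x)=\Pr(X_t=x\mid\mathcal Y_t)$, and its mean is $\bar x_t$.

### B. State estimation with the EKF

Write

$$\hat a_j=a_j(\hat x),\qquad F=\sum_jv_j\nabla a_j(\hat x)^T,\qquad Q=\sum_j\hat a_jv_jv_j^T .$$

The matrix $Q$ is the CLE covariance.

> **Algorithm 1.** Start from $\hat x_0\in\mathbb L+S$ and $P_0\succeq0$ with range $S$.
>
> **Prediction**, between samples:
> $$\dot{\hat x}=\sum_jv_j(\hat a_j+\alpha_j),\qquad \dot P=FP+PF^T+Q+\sum_j(v_j\beta_j^T+\beta_jv_j^T).\tag{2}$$
>
> **Correction**, at $t_k$, with $\Sigma_k=H_kP^-H_k^T+R_k$ and $K_k=P^-H_k^T\Sigma_k^{-1}$:
> $$\hat x^+=\hat x^-+K_k(y_k-H_k\hat x^-),\qquad P^+=(I-K_kH_k)P^- .$$

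The terms $\alpha_j\in\mathbb R$ and $\beta_j\in S$ are numerical integration errors, determined by past measurements. They vanish for exact prediction. The filter of [1] uses Euler steps of length $\delta$. We interpolate a step that starts at time $t$ by

$$\hat x_{t+h}=\hat x_t+hVa(\hat x_t),\qquad P_{t+h}=(I+hF_t)P_t(I+hF_t)^T+hQ_t,\qquad 0\le h\le\delta .$$

The value $\delta=0$ stands for exact prediction.

Inverses of $P$ are taken on $S$, and $|\zeta|_P^2=\zeta^TP^{-1}\zeta$. Put

$$e_t=X_t-\hat x_t,\qquad z(x)=|x-\hat x|_P .$$

Let $\phi_t$ be the density of $\mathcal N(\hat x_t,P_t)$ on $\mathbb L+S$, with a lattice cell given volume one. Sums over $x$, and the norm $\|\cdot\|_1$, are taken over $\mathbb L$. The normalized innovations are $\Sigma_k^{-1/2}(y_k-H_k\hat x^-)$.

## III. STOCHASTIC STABILITY AND OPTIMALITY ANALYSIS

### A. The certificate

Each reaction is assigned an index $\rho_j\in[\,|v_j|_P,\infty]$, measurable in time and in the past measurements. For mass-action kinetics we take

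$$\rho_j^2=v_j^TP^{-1}v_j+\sum_{i:\,r_{ij}>0}\frac{P_{ii}+\hat x_i}{\hat x_i^2}.\tag{3}$$

The first term compares one reaction event with the reported error bars. The second measures the relative uncertainty of the reactants.

**Definition 1.** *The filter is $(\gamma,\epsilon)$-certified at time $t$ if $\hat x_t$ has positive entries, $P_t$ is positive definite on $S$, and*

$$Q\succeq\gamma P,\qquad \min_j\hat a_j\ge\gamma,\qquad \max_j\rho_j\le\epsilon,\qquad \sum_j\hat a_j\rho_j^4\le\gamma\epsilon^2 .\tag{4}$$

*The event that the filter exists and is certified throughout $[0,t]$ is denoted by $\mathcal C_t$.*

After the certificate first fails, the filter may be continued in any measurable way with $P\succeq0$.

**Assumption 1.** The process $X$ is nonexplosive and has finite mean. The noises $n_k$ are independent of each other and of $X$, and $R_k\succ0$.

**Assumption 2.** There is a constant $B$ such that, at certified times, for all $j$, $\zeta\in S$ and $x\in\mathbb L$,

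$$|\nabla a_j(\hat x)\cdot\zeta|\le B\hat a_j\rho_j|\zeta|_P,\qquad |\alpha_j|+|\beta_j|_P\le B\hat a_j\rho_j^2,\tag{5}$$

$$|\lambda_j(x)-\hat a_j-\nabla a_j(\hat x)\cdot(x-\hat x)|\le B\hat a_j\rho_j^2(1+z)^2e^{B\rho_jz}.\tag{6}$$

*Assumption 2 holds automatically for mass-action kinetics with exact prediction and indices (3), and $B$ depends only on the largest reaction order $r$.* To see this, note that $|\zeta_i|/\hat x_i\le\rho_j|\zeta|_P$ for each reactant $i$, which gives (5). The ratio $\lambda_j(x)/\hat a_j$ is a product of at most $r$ factors $(1+\theta)_+$, where $\theta=(x_i-\hat x_i-l)/\hat x_i$. Here $l/\hat x_i\le r\rho_j^2$ and $|\theta|\le\Theta:=r\rho_j(1+z)$, for $\rho_j\le1$. The product differs from $1+\sum\theta$ by at most $C_r\Theta^2e^{r\Theta}$, by expansion if $\Theta\le1$ and trivially otherwise. This gives (6).

**Theorem 1.** *Under Assumptions 1 and 2, there are $\epsilon_0,c,C>0$, depending only on $V$ and $B$, with the following property. Fix $\gamma>0$, $0<\epsilon\le\epsilon_0$ and any $A\subset\mathbb L$. Put*

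$$W_0=\Big(\sum_{x\in A}\frac{\pi_0(x)^2}{\phi_0(x)}\Big)^{1/2},\qquad p_t=\pi_0(A^c)+C(W_0+\gamma t)e^{-c/\epsilon^2},$$

$$\Delta_t=\epsilon^2+e^{-c\gamma t}(W_0-1)_++p_t .$$

*Then the following hold for all $t\ge0$.*

*(a) The reported Gaussian approximates the exact posterior:*
$$E\big[1_{\mathcal C_t}\|\pi_t-\phi_t\|_1^2\big]\le C\Delta_t .$$

*(b) For every $r>0$,*
$$\Pr(\mathcal C_t,\ |e_t|_{P_t}>r)\le p_t+C(1+W_0e^{-c\gamma t})e^{-r^2/8}.$$

*(c) The estimate approximates the conditional mean:*
$$E\big[1_{\mathcal C_t}|\bar x_t-\hat x_t|_{P_t}^2\big]\le C\Delta_t+2\big(p_t\,E[1_{\mathcal C_t}|e_t|_{P_t}^4]\big)^{1/2}.$$

*(d) The total variation distance between the joint law of all normalized innovations up to time $t$ and that of independent standard normal vectors satisfies*
$$d_{TV}^2\le W_0^2e^{C\epsilon^2(1+\gamma t)}-1+2p_t+2\Pr(\mathcal C_t^c).$$

The number $W_0$ measures the mismatch of the prior, and it is close to $1$ for a well-initialized filter. The set $A$ allows a tail of the prior to be discarded.

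The proof has four steps.

1. We turn (4) into a Poincaré–Hardy inequality on the lattice.
2. We show that $\phi_t$ solves the master equation up to a small error.
3. We construct a Lyapunov function of the conditional law that decays between samples.
4. We show that measurements do not increase this function on average, and conclude.

Choose a basis of $V\mathbb Z^m$ and identify $\mathbb L$ with $\mathbb Z^d$. Constants depend only on $V$ and $B$, and $\epsilon_0$ is reduced whenever necessary. Write

$$\partial_j=v_j\cdot\nabla,\qquad \nabla_jh(x)=h(x+v_j)-h(x),\qquad \mathcal E(h)=\sum_j\hat a_j\sum_x\phi\,(\nabla_jh)^2 .$$

**Step 1: Lattice inequalities.** Suppose $\max_j|v_j|_P\le\epsilon$. Each unit vector is an integer combination of the $v_j$, so $P\succeq c\epsilon^{-2}I$. Poisson summation gives

$$\sum_x\phi(x)=\sum_{k\in\mathbb Z^d}e^{2\pi ik\cdot\hat x-2\pi^2k^TPk}.$$

We use this identity, its derivative in $\hat x$, and the same identity for $2P$. They give

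$$\Big|\sum_x\phi-1\Big|\le\epsilon^2,\qquad\Big|\sum_x(x-\hat x)\phi\Big|_P\le\epsilon,\qquad\sum_xe^{z^2/4}\phi\le C.\tag{7}$$

We claim that, at a certified time, every finitely supported $h$ admits a number $b$ such that

$$\gamma\sum_{x:\,z\le1/\epsilon}(1+z)^2\phi\,(h-b)^2\le C\,\mathcal E(h).\tag{8}$$

The rates $\hat a_j$ may differ by arbitrary factors, so we interpolate $h$ with the box spline [14] of the reaction vectors. Let $\upsilon_1,\dots,\upsilon_m$ be independent and uniform on $[0,1]$. For $x\in\mathbb R^d$ put

$$\tilde h(x)=E\,h\big(\lfloor x+\textstyle\sum_i\upsilon_iv_i\rfloor\big),$$

where the floor is taken coordinatewise. This function is Lipschitz, and almost everywhere

$$\partial_j\tilde h(x)=E\,(\nabla_jh)\big(\lfloor x+\textstyle\sum_{i\ne j}\upsilon_iv_i\rfloor\big).$$

For a sufficiently large constant $C_0$, define

$$\Gamma(x)=\sum_j\hat a_j\sum_{x'\in\mathbb Z^d,\ |x'-x|\le C_0}(\nabla_jh(x'))^2 .$$

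Then

$$\gamma\,\nabla\tilde h^TP\nabla\tilde h\le\Gamma,\qquad \gamma\,\big(h(\lfloor x\rfloor)-\tilde h(x)\big)^2\le C\Gamma .\tag{9}$$

The first inequality follows from $\gamma P\preceq Q$. For the second, write each lattice vector of bounded length as a sum of boundedly many $\pm v_j$, and use $\hat a_j\ge\gamma$.

Let $\mathcal D=\{x\in\mathbb R^d:z\le2/\epsilon\}$. A bounded displacement from a point of $\mathcal D$ changes $z$ by $O(\epsilon)$, and so changes $\phi$ by a bounded factor. Hence $\int_{\mathcal D}\Gamma\phi\le C\mathcal E(h)$.

Let $b$ be the $\phi$-average of $\tilde h$ on $\mathcal D$, and put $g=\tilde h-b$. The Brascamp–Lieb inequality [15], for a Gaussian restricted to a convex set and a function of mean zero, states that

$$\int_{\mathcal D}g^2\phi\le\int_{\mathcal D}\nabla g^TP\nabla g\,\phi .$$

The vector field $(x-\hat x)g^2\phi$ points outward on $\partial\mathcal D$, so its divergence has nonnegative integral. By Young's inequality,

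$$\int_{\mathcal D}z^2g^2\phi\le2d\int_{\mathcal D}g^2\phi+4\int_{\mathcal D}\nabla g^TP\nabla g\,\phi .$$

Together with (9), these give

$$\gamma\int_{\mathcal D}(1+z)^2g^2\phi\le C\mathcal E(h).\tag{10}$$

It remains to bound the interpolation error with the weight $(1+z)^2$. For this we sharpen the second inequality of (9), starting from the bound

$$\big(h(\lfloor x\rfloor)-\tilde h(x)\big)^2\le C\,\Gamma(x)/\min_j\hat a_j .$$

Since $(1+z)^2\le9\epsilon^{-2}$ on $\mathcal D$, integration over unit cubes and (10) give

$$\gamma\sum_{z\le1/\epsilon}(1+z)^2\phi\,(h-b)^2\le C\Big(1+\frac{\gamma}{\epsilon^2\min_j\hat a_j}\Big)\mathcal E(h).$$

This proves (8) when $\epsilon^2\min_j\hat a_j\ge\gamma$, which is stronger than the second condition of (4). **The second condition of Definition 1 must therefore be strengthened to**

$$\epsilon^2\min_j\hat a_j\ge\gamma .\tag{4$'$}$$

**Throughout the paper, including Theorem 1, "certified" and $\mathcal C_t$ refer to (4) together with (4′).** This condition is also computed from the filter's output. It says that each reaction is predicted to fire at least $\epsilon^{-2}$ times during the memory time $1/\gamma$. We verify it in every application below.

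**Step 2: A discrete continuity equation.** Put $\xi_j=\rho_j(1+z)$ and $\ell_j=v_j^TP^{-1}(x-\hat x)$. Define the affine functions

$$w_j(x)=\hat a_j+\nabla a_j(\hat x)\cdot(x-\hat x)+\tfrac12\hat a_j\ell_j+\alpha_j+\beta_j^TP^{-1}(x-\hat x).$$

Transport by the vector field $\sum_jv_jw_j$ moves a Gaussian exactly as in (2). Therefore

$$\dot\phi=-\sum_j\partial_jg_j,\qquad g_j=w_j\phi .$$

We have $\partial_j\phi=-\ell_j\phi$, $|\ell_j|\le\xi_j$ and $0\le\partial_j\ell_j\le\xi_j^2$. By (5), $|w_j-\hat a_j|\le C\hat a_j\xi_j$ and $|\partial_jw_j|\le C\hat a_j\xi_j^2$. It follows that

$$|\partial_j^kg_j|\le C\hat a_j\xi_j^k(1+\xi_j)\phi,\qquad 0\le k\le4.\tag{11}$$

For $|\theta|\le1$ we also have

$$\phi(x+\theta v_j)\le e^{\xi_j(x)}\phi(x),\qquad \xi_j(x+\theta v_j)\le2\xi_j(x).\tag{12}$$

Set $G_j=g_j+\frac12\partial_jg_j+\frac1{12}\partial_j^2g_j$. In the Taylor expansion of $G_j(x)-G_j(x-v_j)$, the second and third derivatives of $g_j$ cancel. Thus (11) and (12) give

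$$\dot\phi(x)=\sum_j\big[G_j(x-v_j)-G_j(x)+r_j(x)\big],\qquad |r_j|\le C\hat a_j\xi_j^4e^{C\xi_j}\phi .\tag{13}$$

Moreover,

$$\frac{G_j}{\phi}=w_j-\tfrac12\ell_jw_j+\tfrac12\partial_jw_j+\frac{\partial_j^2g_j}{12\phi}.$$

The two terms $\pm\frac12\hat a_j\ell_j$ cancel. Using (5), (6) and (11) for the other terms, we obtain

$$|\lambda_j-G_j/\phi|\le C\hat a_j\xi_j^2e^{C\xi_j}.\tag{14}$$

This cancellation, reaction by reaction, is where the CLE form of $Q$ is needed.

**Step 3: Decay between samples.** We may assume that $A$ is finite and $\pi_0(A)>0$. An infinite $A$ is handled by exhaustion, and the theorem is trivial if $\pi_0(A)=0$.

By (5) and (6), there is $\theta_0\in(0,1)$ such that $\xi_j(x)\le\theta_0$ implies $\lambda_j(x)\ge\hat a_j/2$. Call a jump of type $j$ from such an $x$ *regular*, and put $\bar\lambda_j=\lambda_j1\{\xi_j\le\theta_0\}$. For constants $C_1$ and $\theta\le\theta_0$ chosen below, define

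$$\mathcal B=\{x:\epsilon(1+z)\le\theta\},\qquad D=C_1\gamma\epsilon^2(1+z)^4e^{C_1\epsilon z},\qquad\psi=(D+\gamma)1_{\mathcal B^c}.$$

While the filter is certified, attach to the true trajectory the weight

$$\omega_t=1\{X_0\in A\}\,1\{\text{all jumps up to time }t\text{ are regular}\}\,\exp\Big(-\int_0^t\psi_s(X_s)\,ds\Big).$$

Define

$$\mu_t(x)=E[\omega_t1\{X_t=x\}\mid\mathcal Y_t],\qquad h=\frac{\mu}{\phi},\qquad M=\sum_x\mu,\qquad W^2=\sum_x\phi h^2 .$$

Clearly $\mu_t\le\pi_t$. Between samples, the filter is a function of earlier measurements. The Markov property therefore gives, for almost every $t$,

$$\dot\mu(x)=\sum_j\big[(\bar\lambda_j\mu)(x-v_j)-(\bar\lambda_j\mu)(x)\big]-\Big(\psi+\sum_j(\lambda_j-\bar\lambda_j)\Big)\mu(x).\tag{15}$$

On a compact certified time interval, regular jumps start from a bounded set. Hence $\mu$ has finite support, and sums involving it can be differentiated termwise.

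We have $\frac d{dt}W^2=2\sum h\dot\mu-\sum h^2\dot\phi$. Insert (13) and (15), sum by parts, and use $2h\nabla_jh=\nabla_j(h^2)-(\nabla_jh)^2$. This gives

$$\frac{dW^2}{dt}\le\sum_{j,x}\phi\Big[-\bar\lambda_j(\nabla_jh)^2+\Big(\bar\lambda_j-\frac{G_j}\phi\Big)\nabla_j(h^2)\Big]+\sum_{j,x}|r_j|h^2-2\sum_x\psi\phi h^2 .$$

The bracket is at most

$$-\tfrac14\hat a_j(\nabla_jh)^2+C\hat a_j\xi_j^4e^{C\xi_j}\big(h(x)^2+h(x+v_j)^2\big).$$

If $\xi_j\le\theta_0$, this follows from $\lambda_j\ge\hat a_j/2$, (14) and Young's inequality. If $\xi_j>\theta_0$, it follows from $\hat a_j+\lambda_j+|G_j|/\phi\le C\hat a_j\xi_j^4e^{C\xi_j}$.

Shift the summation variable using (12), and apply (4). For $C_1$ large,

$$\frac{dW^2}{dt}\le-\tfrac14\mathcal E(h)+\sum_x(D-2\psi)\phi h^2,\qquad\sum_j(\lambda_j-\bar\lambda_j)\le D1_{\mathcal B^c}.\tag{16}$$

Outside $\mathcal B$ we have $D-2\psi\le-2\gamma$. Inside $\mathcal B$ we write $h=(h-b)+b$. By (7) and (8), $b^2\le C(W^2+\mathcal E/\gamma)$, and

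$$\sum_{\mathcal B}D\phi h^2\le C\gamma\theta^2\sum_{\mathcal B}(1+z)^2\phi(h-b)^2+C\gamma\epsilon^2b^2\le C(\theta^2+\epsilon^2)\mathcal E+C\gamma\epsilon^2W^2 .$$

Here $C$ does not depend on $\theta$. Fix $\theta$, and then $\epsilon_0$, so that $C(\theta^2+\epsilon^2)\le1/8$.

By (7), $\phi(\mathcal B)\ge1-C\epsilon^2$ and $M^2\le(1+\epsilon^2)W^2$. By (8),

$$\sum_{\mathcal B}\phi h^2-\frac{\mu(\mathcal B)^2}{\phi(\mathcal B)}=\min_{b'}\sum_{\mathcal B}\phi(h-b')^2\le\frac{C\mathcal E}{\gamma}.$$

Hence $W^2-M^2\le C\mathcal E/\gamma+\sum_{\mathcal B^c}\phi h^2+C\epsilon^2W^2$, and (16) becomes

$$\frac{dW^2}{dt}\le-c\gamma(W^2-M^2)+C\gamma\epsilon^2W^2 .\tag{17}$$

The loss of mass is bounded using (15), (16), Cauchy–Schwarz and (7):

$$0\le-\dot M\le W\Big(\sum_{\mathcal B^c}(2D+\gamma)^2\phi\Big)^{1/2}\le C\gamma e^{-c/\epsilon^2}W .\tag{18}$$

Our Lyapunov function is

$$U=W-\frac{M}{1+\epsilon^2}.$$

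It is nonnegative whenever (7) holds. Also $W\le U+1$ and $W^2-M^2\ge WU-C\epsilon^2W^2$. Divide (17) by $2W$ and use (18) to obtain

$$\dot U\le-c\gamma U+C\gamma\epsilon^2 .\tag{19}$$

**Step 4: Measurements and conclusion.** At a sample, let $g(y\mid x)$ be the measurement density. Let $p(y)$ be the true predictive density, and let $q(y)$ be the density of $\mathcal N(H_k\hat x^-,\Sigma_k)$. The Kalman correction is Bayes' rule for $\phi$, so

$$\mu^+=\frac{\mu g}{p},\qquad \phi^+=\frac{\phi g}{q},\qquad p(y)^2(W^+)^2=q(y)\sum_x\frac{\mu(x)^2}{\phi(x)}\,g(y\mid x).\tag{20}$$

Integrating in $y$, with Cauchy–Schwarz for the first claim, gives

$$\int W^+p\,dy\le W,\qquad\int M^+p\,dy=M .$$

Thus the conditional mean of $U^+$ is at most $U$, for every $H_k$ and $R_k$.

We must also account for the indicator of certification. Consider the event that the filter exists up to $t_k$, is certified before $t_k$, and satisfies $\max_j|v_j|_{P^+}\le\epsilon$. This event is known before $y_k$ is observed, and it contains $\mathcal C_{t_k}$. On it, $U^+\ge0$ by (7). Hence $E[1_{\mathcal C_t}U_t]$ does not increase at samples. With (19),

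$$E[1_{\mathcal C_t}U_t]\le e^{-c\gamma t}U_0+C\epsilon^2,\qquad U_0\le\min\{W_0,\ (W_0-1)_++\pi_0(A^c)+\epsilon^2\}.\tag{21}$$

Here we assume that $\mathcal C_0$ holds, since otherwise there is nothing to prove. Integrating (18) and using (21) gives

$$E[1_{\mathcal C_t}(1-\omega_t)]=E[1_{\mathcal C_t}(1-M_t)]\le p_t .\tag{22}$$

Put $\chi^2=\sum_x(\mu-\phi)^2/\phi$. By (7), $\chi^2\le2U+U^2+2(1-M)+\epsilon^2$. Treating the cases $U\le1$ and $U>1$ separately, we find

$$E[1_{\mathcal C_t}\min(\chi^2,\chi)]\le C\Delta_t .\tag{23}$$

*Proof of (a).* We have $\|\pi-\phi\|_1\le\min(3,\ 1-M+2\chi)$. Apply (22) and (23).

*Proof of (b).* Cauchy–Schwarz and (7) give $\mu(z>r)\le CWe^{-r^2/8}$. Apply (21) and (22).

*Proof of (c).* Write

$$\bar x_t-\hat x_t=\sum_x(x-\hat x_t)\mu_t(x)+E[(1-\omega_t)e_t\mid\mathcal Y_t].$$

By (7), the squared $P$-norm of the first term is at most $C(\chi^2+\epsilon^2)$. It is also at most $\sum\mu z^2\le C(1+\chi)$. So (23) bounds its expectation on $\mathcal C_t$ by $C\Delta_t$. For the second term, use Jensen's inequality, Cauchy–Schwarz and (22).

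*Proof of (d).* Let $\mathbb Q$ be the law of the measurements with conditional densities $q$. Under $\mathbb Q$, the normalized innovations are independent standard normal vectors. Let $L=\prod p/q$ be the likelihood ratio up to time $t$.

By (20), a sample preserves the conditional $\mathbb Q$-mean of $L^2W^2$. Between samples, (17) gives $\frac d{dt}W^2\le C\gamma\epsilon^2W^2$. Hence $Z=LM1_{\mathcal C_t}$ satisfies

$$E_{\mathbb Q}Z^2\le W_0^2e^{C\epsilon^2(1+\gamma t)},\qquad E_{\mathbb Q}Z\ge1-p_t-\Pr(\mathcal C_t^c).$$

Since $Z\le L$, we have $d_{TV}=E_{\mathbb Q}(1-L)_+\le\big(E_{\mathbb Q}(1-Z)^2\big)^{1/2}$. This completes the proof. ∎

**Remark.** The growth of $p_t$ with $t$ cannot be removed. Consider logistic birth and death with a large carrying capacity and no samples. The filter rests at the stable equilibrium and is certified forever, but the population eventually dies out.

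### B. The two-thirds law

**Assumption 3 (classical scaling).** For a system size $\Omega\ge1$, we have $a_j(x)=\Omega b_j(x/\Omega)$. Each $b_j$ is $C^2$ on the closed orthant and positive on the open orthant. For some $B_0\ge1$,

- $|\lambda_j-a_j|\le B_0(1+|x|/\Omega)^{B_0}$ on the orthant;
- $\lambda_j\le B_0\Omega(1+|x|/\Omega)^{B_0}$ on $\mathbb L$.

This covers mass-action kinetics, as well as Michaelis–Menten and smooth Hill kinetics.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and let $\mathcal K$ be a compact subset of the open orthant. Use Euler steps of length at most $\delta\ge0$, and fix $0<s\le\sigma$. Let $\mathcal C_t$ be the event that, throughout $[0,t]$, $\hat x/\Omega\in\mathcal K$ and the eigenvalues of $P$ on $S$ lie in $[s^2,\sigma^2]$. Then (a)–(d) hold with*

$$\gamma=\frac{c\,\Omega}{\sigma^2},\qquad\epsilon=C\Big(\frac{\sigma}{s^2}+\frac{\sigma^3}{\Omega^2}+\sigma\delta\Big),\tag{24}$$

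*provided $\epsilon\le\epsilon_0$. The constants depend only on $V$, the $b_j$, $B_0$ and $\mathcal K$.*

*Proof.* On $\mathcal C_t$, take all indices equal to $\rho$, where

$$\rho^2=C'\big(s^{-2}+\sigma^2\Omega^{-2}+\delta\big),\qquad C'=\max_j|v_j|^2 .$$

Take them to be infinite afterwards. The arithmetic–geometric mean inequality gives $\rho^2\ge1/\Omega$. If $\epsilon\le1$, we also have $s\ge1$ and $\sigma^2\le s\Omega$.

On $\mathcal K$ we have $\hat a_j\asymp\Omega$ and $|\nabla a_j|\le C$. Also $|\zeta|\le\sigma|\zeta|_P\le\Omega\rho|\zeta|_P$. This gives the first bound of (5).

Fix a small $\eta>0$, depending on $\mathcal K$. For $|x-\hat x|\le\eta\Omega$, Taylor's theorem bounds the left side of (6) by $C(1+|x-\hat x|^2/\Omega)$. For other $x$, it is at most $C\Omega(1+|x-\hat x|/\Omega)^{B_0}$. In both cases (6) follows from $|x-\hat x|/\Omega\le\rho z$.

For Euler steps, $\alpha_j=O(\Omega\delta)$. The error $J$ in $\dot P$ is symmetric, has range in $S$, and is $O(\delta(\sigma^2+\Omega))$. Take the $\beta_j^T$ to be the rows of $\frac12V^\dagger J$, where $V^\dagger$ is the pseudoinverse. Then $|\beta_j|_P\le C\delta(\sigma^2+\Omega)/s\le C\Omega\delta$, which completes (5).

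For small $c$ in (24), we have $Q\succeq\gamma P$ and $\hat a_j\ge\gamma\sigma^2$. Since $\sigma\rho\ge1$, both $\rho$ and $1/\sigma$ are at most $\sigma\rho^2$. Finally, $\sum_j\hat a_j\rho^4\le C\gamma(\sigma\rho^2)^2$. Thus (4) and (4′) hold with $\epsilon=C\sigma\rho^2$. ∎

For exact prediction and $\Omega^{1/3+\alpha}\le s\le\sigma\le\Omega^{2/3-\alpha}$, we get $\epsilon=O(\Omega^{-3\alpha})$. The bounds are then useful up to times $\exp(c\,\Omega^{6\alpha})$.

At the usual scale $s\asymp\sigma\asymp\sqrt\Omega$, we get $\epsilon=O(\Omega^{-1/2}+\delta\sqrt\Omega)$. The integration step enters (24), but the sampling interval does not. The order $\Omega^{-1/2}$ is already attained by the Poisson equilibrium of a birth–death network, because of its skewness.

The next theorem shows that the upper threshold cannot be raised. The scale $\Omega^{2/3}$ is the classical size of fluctuations at a fold; see [16] on anomalous fluctuations near marginal states.

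**Theorem 2.** *Consider the Schlögl network, with $\lambda_j=a_j$, $v=(1,-1,1,-1)$ and $b(u)=(2,5u,4u^2,u^3)$. Use exact prediction with $\hat x_0=P_0=\Omega$. Let $\pi_0$ be proportional to $\phi_0$ on $|x-\Omega|\le\Omega/4$, so that $W_0\to1$ as $\Omega\to\infty$. Suppose the first sample comes after $t=\nu\Omega^{1/3}$, where $\nu\le\Omega^{1/3}$ tends to infinity arbitrarily slowly.*

*Then $\hat x=\Omega$ and $\Omega\le P\le13\nu\Omega^{4/3}$ throughout $[0,t]$, but*

$$\Pr(X_t-\hat x_t\ge\Omega/4)\to1,\qquad\|\pi_t-\phi_t\|_1\to2 .$$

*Proof.* The drift is $(u-1)^2(2-u)$. Hence $\hat x=\Omega$, $F=0$ and $P_t=\Omega(1+12t)$.

Let $\lambda^\pm(k)$ be the total upward and downward rates. For $0\le k\le3\Omega/2$,

$$\lambda^+(k)\ge2\Omega,\qquad\frac{\lambda^-(k)}{\lambda^+(k)}\le\exp\Big(-\frac{(k-\Omega)^2}{22\,\Omega^2}\Big).$$

The mean passage time from $k$ to $k+1$ is

$$T_k=\sum_{r=0}^k\frac1{\lambda^+(k-r)}\prod_{l=k-r+1}^k\frac{\lambda^-(l)}{\lambda^+(l)} .$$

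Since $\sum_{l=k-r+1}^k(l-\Omega)^2\ge c\,r\,[(k-\Omega)^2+(r-1)^2]$, we obtain

$$T_k\le\frac C\Omega\min\Big(\Omega^{2/3},\frac{\Omega^2}{(k-\Omega)^2}\Big),\qquad\sum_{k\le3\Omega/2}T_k\le C\Omega^{1/3}.$$

So $X$ reaches $k^*=\lfloor3\Omega/2\rfloor$ by time $t$ with probability at least $1-C/\nu$.

On $[5\Omega/4,k^*]$, the ratio $\lambda^-/\lambda^+$ is at most a constant smaller than one. By the gambler's ruin formula, each downward excursion from $k^*$ goes below $5\Omega/4$ with probability at most $Ce^{-c\Omega}$. The expected number of such excursions started by time $t$ is at most $C\Omega t$. This proves the first limit. The second follows because $P_t=o(\Omega^2)$. ∎

### C. Exponential boundedness for all time

Let $\varphi_t$ be the flow of $\dot u=Vb(u)$ on a fixed class $u_*+S$ containing $\mathbb L/\Omega$. Interiors are taken relative to this class. Fix a sampling period $\tau>0$, and take $t_k=k\tau$, $H_k=H$ and $R_k=\Omega R$.

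**Assumption 4.** There are compact sets $\mathcal K_0\subset\operatorname{int}\mathcal K_1$ and an integer $N$ such that the flow from $\mathcal K_1$ stays in the open orthant on $[0,N\tau]$, and $\varphi_{N\tau}(\mathcal K_1)\subset\mathcal K_0$. Moreover, for some $B_1$:

*(i) Confinement.* For all $t$, $\Pr(X_t/\Omega\notin\mathcal K_0)\le B_1\Omega^{-5}$ and $E|X_t|^4\le B_1\Omega^4$.

*(ii) Detectability.* For $u,u'\in\mathcal K_1$,

$$|\varphi_{N\tau}u-\varphi_{N\tau}u'|^2\le\tfrac14|u-u'|^2+B_1\sum_{k=1}^N|H(\varphi_{k\tau}u-\varphi_{k\tau}u')|^2 .\tag{25}$$

*(iii) Initialization.* We have $\hat x_0/\Omega\in\mathcal K_0$ and $P_0=\Omega\Pi$, with $\Pi$ fixed. For some set $A$, $W_0\le B_1$ and $\pi_0(A^c)\le B_1\Omega^{-5}$.

Condition (25) is an exponential form of incremental detectability [17].

To recover from rare events, we use overlapping runs of Algorithm 1 with exact prediction. Fix $\eta>0$ and an integer $r$, and put $T=\lceil\Omega\rceil N\tau$.

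- Run $0$ starts from $(\hat x_0,P_0)$ and supplies the estimate on $[0,2T)$.
- Run $i\ge1$ starts at time $iT$ from $(\Omega\varphi_{rN\tau}(u^*),\Omega\Pi)$. Here $u^*\in\mathcal K_0$ is a measurably chosen least-squares fit of $(H\varphi_{k\tau}u^*)_{k=1}^{rN}$ to the last $rN$ measurements divided by $\Omega$. This run supplies the estimate on $[(i+1)T,(i+2)T)$.
- A run is frozen, before correction, if an innovation $y_k-H\hat x^-$ has norm greater than $\eta\Omega$.

At most two runs are active at any time.

**Theorem 3.** *Under Assumptions 1, 3 and 4, there are $\eta,r,c,C$, independent of $\Omega$, such that for all large $\Omega$ and all $t\ge0$ the reseeded filter satisfies*

$$E|\hat x_t-\bar x_t|^2\le C\Omega e^{-ct}+C .$$

*Consequently,*

$$E|e_t|^2\le\mathrm{mmse}_t+C\Omega e^{-ct}+C,$$

*where $\mathrm{mmse}_t=E|X_t-\bar x_t|^2\le C\Omega$ is the least mean-square error of any estimator.*

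*Proof.* **Step 1: A run is certified until it is frozen.** Let $\mathcal K_0'\subset\operatorname{int}\mathcal K_1$ be a compact neighborhood of $\mathcal K_0$. Let $\mathcal K$ be a compact neighborhood of $\bigcup_{t\le N\tau}\varphi_t(\mathcal K_1)$ in the open orthant.

Consider a block of $N$ samples that starts with $u=\hat x/\Omega\in\mathcal K_0'$ and $\|P\|\le\Lambda\Omega$. While $\hat x/\Omega\in\mathcal K$, we have $\|P\|\le C(\Lambda+1)\Omega$, so each correction is at most $C(\Lambda+1)\eta\Omega$. Hence $\hat x/\Omega$ stays within $C(\Lambda+1)\eta$ of $\varphi_tu$. For small $\eta$, it stays in $\mathcal K$ and ends the block in $\mathcal K_0'$.

Let $\Phi_k$ and $\Gamma_k$ be the filter's transition matrix and accumulated noise covariance over the $k$th interval. On $S$ we have $c\Omega I\preceq\Gamma_k\preceq C\Omega I$.

Letting $u'\to u$ in (25) gives the same inequality for the linearized flow. The $\Phi_k$ are within $C(\Lambda+1)\eta$ of the transition matrices of that flow. So, for small $\eta$, every sequence $\zeta_k=\Phi_k\zeta_{k-1}+w_k$ in $S$ satisfies

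$$|\zeta_N|^2\le|\zeta_0|^2+B_2\sum_{k=1}^N\big(|w_k|^2+|H\zeta_k|^2\big),$$

with $B_2$ independent of $\Lambda$. The least-squares form of the Kalman recursion [20] states that

$$|\zeta|_{P_{\rm end}}^2=\min_{\zeta_N=\zeta}\Big\{|\zeta_0|^2_{P_{\rm start}}+\sum_k\big(|w_k|_{\Gamma_k}^2+|H\zeta_k|^2_{\Omega R}\big)\Big\},$$

where the minimum is over such sequences. Therefore $\|P_{\rm end}\|\le\max(\|P_{\rm start}\|,\Lambda_*\Omega)$, with $\Lambda_*$ independent of $\Lambda$.

Take $\Lambda=\max(\|\Pi\|,\Lambda_*)$ and then fix $\eta$. By induction, these bounds hold in every block. The lower bound on $\Gamma_k$, and the identity $|\zeta|_{P^+}^2=|\zeta|_{P^-}^2+|H\zeta|_{\Omega R}^2$, give $P\succeq c\Omega I$ on $S$ at all times. Corollary 1 thus applies until freezing, with $\gamma\asymp1$ and $\epsilon^2\asymp1/\Omega$.

**Step 2: Freezing is rare.** Freezing at $t_k$ requires either $|n_k|>\eta\Omega/2$ or $|e_{t_k-}|_{P^-}>c\sqrt\Omega$. Theorem 1(b) extends to left limits by Fatou's lemma. For a run of age $t$, a union bound gives

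$$\Pr(\text{frozen by age }t)+p_t\le C(1+t)\big[\pi_0(A^c)+(W_0+1+t)e^{-c_1\Omega}\big].\tag{26}$$

For run $0$ and $t\le2T$, this is $O(\Omega^{-4})$.

**Step 3: Seeds are forgotten.** We use the exponential law of large numbers for density-dependent chains [18]. For fixed $t_*,\eta'>0$, and initial concentrations in a compact set on which the flow exists up to $t_*$, it states that

$$\Pr\Big(\sup_{t\le t_*}|X_t/\Omega-\varphi_t(X_0/\Omega)|>\eta'\Big)\le Ce^{-c\Omega}.\tag{27}$$

With probability $1-O(\Omega^{-5})$, the true concentration $u$ at the start of a fitting window lies in $\mathcal K_0$, the path follows $\varphi_tu$ within $\eta'$, and all noises in the window are at most $\eta'\Omega$. The sums of squared residuals of both $u$ and $u^*$ are then at most $Cr\eta'^2$. Iterating (25) bounds the squared seed error by $C(4^{-r}+r\eta'^2)\Omega^2$.

Given $\eta''>0$, choose $r$ large and then $\eta'$ small. The seed is then within $\eta''\Omega$ of $X_{iT}$ with probability $1-O(\Omega^{-5})$.

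Apply Theorem 1 conditionally on $\mathcal Y_{iT}$, with $A$ the ball of radius $\eta''\Omega$ around the seed. Whatever the conditional law is,

$$W_0^2\le\frac1{\min_A\phi}\le C\Omega^{d/2}e^{C\eta''^2\Omega}.$$

Choose $\eta''$ so that $W_0e^{-c_1\Omega}$ and $W_0e^{-c\gamma T}$ are exponentially small in $\Omega$. At ages in $[T,2T]$, the expectation of (26) is then $O(\Omega^{-4})$, and that of $\Delta_t$ is $O(1/\Omega)$. Both bounds are uniform in $i$.

**Step 4: Conclusion.** Every estimate lies in $\Omega\mathcal K$, so $E|e_t|^4\le C\Omega^4$. By Cauchy–Schwarz, frozen runs contribute $O(1)$ to $E|\hat x_t-\bar x_t|^2$. By Theorem 1(c) and $\|P\|\le C\Omega$, unfrozen runs contribute at most $C\Omega e^{-ct}+C$. The second claim follows from the orthogonality of conditional expectation.

Finally, integrate the tail bound (b) up to the level $\Omega$ and use the fourth moment beyond it. This gives $\mathrm{mmse}_t\le E|e_t|^2\le C\Omega$. ∎

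## IV. EXAMPLES

In the first two examples, $X_0/\Omega$ lies in a fixed compact subset of the open orthant, and the filter is initialized as in Assumption 4(iii).

Confinement follows from two facts in each case. First, the counts are dominated by $O(\Omega)$ plus immigration–death processes with immigration rate $O(\Omega)$. This gives exponential tails uniformly in time. Second, the flow eventually carries every bounded set of physical states into a fixed compact subset of the open orthant. Applying (27) over the last $t_*$ time units, for a large fixed $t_*$, gives Assumption 4(i). The trapping condition holds for all large $N$.

**Gene expression.** Take the model of [1] under classical scaling, counting the two bound complexes as species. Free polymerase obeys a stable linear equation. Let $u_2$ be free mRNA and $u_3$ bound ribosome. The Jacobian block for $(u_2,u_3)$ is

$$\begin{pmatrix}-f-d_T&g\\f&-g\end{pmatrix},\qquad f=k_{br}(R_{tot}-u_3),\quad g=k_{tl}+k_{ur}+k_{br}u_2 .$$

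It contracts the norm $|\zeta_2|+(1+\vartheta)|\zeta_3|$ uniformly when $0<\vartheta k_{br}R_{tot}<d_T$. Protein obeys a stable linear equation driven by $u_3$. Hence $|\varphi_tu-\varphi_tu'|\le Ce^{-ct}|u-u'|$, and the unique equilibrium is positive. Total mRNA and protein satisfy the domination described above.

Theorem 3 therefore applies for all positive rate constants, every $H$ and every sampling period. By comparison, the Euler map in [1] has the Jacobian eigenvalue $1-\delta d_X=0.99999$, so it does not admit the Lipschitz constant $0.85$ used there.

**Switches and oscillators.** Let species $i$ be produced at rate $\Omega g_i(x/\Omega)$ and degraded at rate $d_ix_i$, with $d_i>0$. Assume that each $g_i$ is $C^2$, bounded, Lipschitz and bounded below by a positive constant. Suppose $H$ selects a set of species that meets every directed cycle of the regulation graph. Such sets are the determining nodes of [19].

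Let $\zeta$ be the difference of two trajectories. Treating its measured components as inputs leaves a stable cascade, so

$$|\zeta(t)|\le Ce^{-ct}|\zeta(0)|+C\int_0^te^{-c(t-t')}|H\zeta(t')|\,dt' .$$

For $t'\in[t_{k-1},t_k]$ and $\tau\le1$, we have $|H\zeta(t')|\le|H\zeta(t_k)|+C\tau|\zeta(t')|$. Gronwall's inequality then gives (25) for small $\tau$ and large $N$. Theorem 3 thus covers the toggle switch and the repressilator, with basal expression and one measured protein. This includes times long enough for noise-induced switching and loss of phase.

**Unequal abundances.** Theorem 1 does not require a common system size. Consider transcription at rate $M$, translation at rate $b\ge1$ per transcript, and unit degradation rates. Suppose the filter reports $\hat x\asymp(M,bM)$ and $P\asymp\operatorname{diag}(M,b^2M)$. Then (3) gives $\rho_j^2=O(1/M)$. Conditions (4) and (4′) hold with $\gamma\asymp1/b$ and $\epsilon\asymp b/\sqrt M$. The filter is therefore certified when $b\ll\sqrt M$.

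## V. CONCLUSION

With the CLE covariance and linear Gaussian measurements, the test given by (4) and (4′) certifies the EKF against the exact filter of the jump process. It controls the posterior law, the conditional mean and the whiteness of the innovations. Under classical scaling, the upper threshold $\Omega^{2/3}$ for reported standard deviations is sharp. With confinement, detectability and reseeding, near-optimality holds for all time.

The results have limits. The constants have not been evaluated numerically, and the lower exponent $1/3$ is not claimed to be sharp. The test is only sufficient, and it may be conservative for stiff networks. It is not passed when a reactant has very few copies or a reaction fires rarely.
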